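\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Equilibrium strategies for the biexponential criterion:\\ an elementary proof of local existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Consider an economy which divides its output $f(k)$ between consumption $c$ and investment:
\begin{equation}
\frac{dk}{dt}=f(k)-c,\qquad k(0)=k_0. \label{dyn}
\end{equation}
Suppose that the planner cares about two utilities, and discounts them at different rates $\delta_1>\delta_2>0$. With a weight $0<\lambda<1$, the criterion is:
\begin{equation}
\lambda\int_0^\infty e^{-\delta_1t}u(c(t),k(t))\,dt+(1-\lambda)\int_0^\infty e^{-\delta_2t}U(c(t),k(t))\,dt. \label{crit}
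\end{equation}
The ranking of two future consumption streams then depends on the date at which they are compared, so that a plan which is best today may be abandoned tomorrow. Following Strotz \cite{St} and Phelps and Pollak \cite{PP}, one looks instead for an \emph{equilibrium strategy}: a feedback $c=\sigma(k)$ which every planner is content to apply, provided that the later ones do.

In continuous time, Karp \cite{Ka} derived necessary conditions and found an interval of candidate steady states. Ekeland and Lazrak \cite{EL1,EL2} gave the definition of equilibrium used below. For $u=U=\ln c$, they reduced the problem to two implicit differential equations of Hamilton-Jacobi-Bellman (HJB) type, and solved these by the center manifold theorem. Ekeland, Long and Zhou \cite{ELZ} extended the method to smooth utilities $u(c,k)$ and $U(c,k)$, increasing and with negative second derivative in $c$. Their main result, Theorem 11 of \cite{ELZ}, says that if $f(k_\infty)>0$ and $f'(k_\infty)$ lies strictly between two explicit numbers $\underline g_\lambda(k_\infty)$ and $\overline g_\lambda(k_\infty)$, then some equilibrium strategy, defined near $k_\infty$, converges to $k_\infty$.

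Their proof takes a Legendre transform, changes the unknowns, changes the independent variable and rescales time, in order to reach a three-dimensional system to which the center manifold theorem applies. A separate computation gives convergence, and the equilibrium property is recovered through two integral equations and a uniqueness lemma. We know of no earlier proof which avoids center manifolds. Recent existence theorems for time-inconsistent problems, such as \cite{WYZZ} for relaxed controls of diffusions and \cite{LMW} for a finite horizon, concern other settings and do not prescribe a steady state.

The purpose of this paper is to prove the same theorem by elementary means. Our unknown is the net investment $v(k)=f(k)-\sigma(k)$, instead of the value functions. These can then be eliminated by solving two \emph{linear} equations, and there remains one scalar equation:
\begin{equation}
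(v^2v')'=F(k,v,v'),\qquad v(k_\infty)=0. \label{intro}
\end{equation}
The function $w\mapsto F(k_\infty,0,w)$ is affine. Its root is the slope $v'(k_\infty)$, and the hypothesis of the theorem says exactly that this root is negative, so convergence comes with the construction. To solve (\ref{intro}), we add $\varepsilon v''$ to the left-hand side and prove a single estimate, a bound on $v''$ independent of $\varepsilon$. We use nothing beyond the implicit function theorem, the Cauchy-Lipschitz theorem with continuous dependence, and Ascoli's theorem.

Regularizing a degenerate equation, and applying a maximum principle to the differentiated equation, is a classical device. In the theory of invariant manifolds, regularization was used by Sacker \cite{Sa}, and estimates on the differentiated equation also appear in Marsden and Scheurle \cite{MS}. What we add is the reduction to (\ref{intro}), and a choice of initial data for which the device takes only a few lines.

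The paper is organized as follows. Section 2 defines equilibrium strategies and proves a verification result. Section 3 derives and solves (\ref{intro}), and obtains Theorems 10 and 11 of \cite{ELZ}. Section 4, which is independent of Section 3, gives a short proof of the companion result on one-sided strategies for the Chichilnisky criterion, Theorem 15 of \cite{ELZ}. We follow the numbering of the arXiv version of \cite{ELZ}, and assume none of its results.

\section{Time-inconsistency}

\subsection{Equilibrium strategies}

Throughout, $f$ is $C^\infty$ on $]0,\infty[$, and $u,U$ are $C^\infty$ on $]0,\infty[^2$ with:
\begin{equation}
u_c>0,\quad u_{cc}<0,\qquad U_c\ge0,\quad U_{cc}\le0. \label{hyp}
\end{equation}
A variable in subscript denotes a partial derivative. We fix $k_\infty>0$ with $f(k_\infty)>0$, so that the utilities are defined at the steady state $(f(k_\infty),k_\infty)$.

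Let $\sigma>0$ be a $C^1$ strategy defined near $k_\infty$. Denote by $k(t)$ the solution of (\ref{dyn}) with $c=\sigma(k)$, and set:
\[
R(t)=\frac{\partial k(t)}{\partial k_0}=\exp\int_0^t(f'-\sigma')(k(s))\,ds,
\]
\[
\ell_1(k)=\lambda u(\sigma(k),k),\qquad \ell_2(k)=(1-\lambda)U(\sigma(k),k),\qquad \mathcal U=\lambda u+(1-\lambda)U.
\]
A planner who consumes $c$ during a short time $\tau$, and then hands over to $\sigma$, displaces the later capital by $\tau(\sigma(k_0)-c)R(t)$ to first order. The first-order change in (\ref{crit}) is $\tau P(k_0,\sigma,c)$, where:
\begin{equation}
\begin{split}
P(k_0,\sigma,c)={}&\mathcal U(c,k_0)-\mathcal U(\sigma(k_0),k_0)\\
&+(\sigma(k_0)-c)\sum_{i=1}^2\int_0^\infty e^{-\delta_it}\ell_i'(k(t))R(t)\,dt.
\end{split}\label{P}
\end{equation}

\begin{definition}
The strategy $\sigma$ is an \emph{equilibrium strategy converging to} $k_\infty$ if, for all $k_0$ in some neighbourhood of $k_\infty$, we have $k(t)\to k_\infty$ and the function $c\mapsto P(k_0,\sigma,c)$ attains its maximum over $c>0$ at $\sigma(k_0)$.
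\end{definition}

Up to a factor $\lambda$ in $P$, this combines Definitions 4 and 5 of \cite{ELZ}.

\subsection{The HJB approach}

We express the data in terms of $k$ and $v=f(k)-c$:
\[
L_1(k,v)=\lambda u(f(k)-v,k),\qquad L_2(k,v)=(1-\lambda)U(f(k)-v,k),
\]
\[
p(k,v)=-\partial_v(L_1+L_2)=\mathcal U_c(f(k)-v,k).
\]
These functions are smooth near $(k_\infty,0)$, and $p_v=-\mathcal U_{cc}>0$. Whenever $v$ is a function of $k$, they are evaluated at $(k,v(k))$, and a prime denotes the total derivative in $k$. The HJB system for the unknown functions $(v,V_1,V_2)$ is:
\begin{equation}
\delta_1V_1=L_1+vV_1',\qquad \delta_2V_2=L_2+vV_2',\qquad V_1'+V_2'=p. \tag{HJB}\label{HJB}
\end{equation}

\begin{proposition}\label{verif}
Let $(v,V_1,V_2)$ be a $C^1$ solution of (\ref{HJB}) near $k_\infty$, with $v(k_\infty)=0$ and $v'(k_\infty)<0$. Then $\sigma=f-v$ is an equilibrium strategy converging to $k_\infty$.
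\end{proposition}

\begin{proof}
Take a compact interval centered at $k_\infty$ on which $v'<0$ and $\sigma>0$. For $k_0$ in that interval, the solution of $dk/dt=v(k)$ tends monotonically to $k_\infty$, and $0<R(t)\le1$. By (\ref{HJB}), the time derivative of $e^{-\delta_it}V_i(k(t))$ is $-e^{-\delta_it}\ell_i(k(t))$, so that:
\[
V_i(k_0)=\int_0^\infty e^{-\delta_it}\ell_i(k(t))\,dt.
\]
Since $\ell_i'$ and $R$ are bounded, we may differentiate in $k_0$ under the integral. The sum in (\ref{P}) is therefore $V_1'(k_0)+V_2'(k_0)=\mathcal U_c(\sigma(k_0),k_0)$. Thus $P$ is a concave function of $c$ whose derivative vanishes at $\sigma(k_0)$.
\end{proof}

\section{The biexponential case}

\subsection{The equation for net investment}

Introduce two more functions of $(k,v)$:
\[
H=L_1+L_2+vp,\qquad Q=H_k-\delta_2p,
\]
and note that $H_v=vp_v$. Adding the first two equations of (\ref{HJB}) gives $\delta_1V_1+\delta_2V_2=H$. Once $v$ is known, we therefore know two linear combinations of $V_1'$ and $V_2'$. This leads to the following reduction.

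\begin{proposition}\label{reduc}
Suppose that $v$ and $v^2v'$ are $C^1$ near $k_\infty$, that $v(k_\infty)=0$, and that:
\begin{equation}
\bigl[(\delta_1-\delta_2)L_1+vQ+p_v\,v^2v'\bigr]'=\delta_1\,(Q+p_v\,vv'). \label{E}
\end{equation}
Then there are $C^1$ functions $V_1,V_2$ such that $(v,V_1,V_2)$ solves (\ref{HJB}).
\end{proposition}

\begin{proof}
Define continuous functions $q_1,q_2$ by the linear system:
\[
q_1+q_2=p,\qquad \delta_1q_1+\delta_2q_2=H'=H_k+p_v\,vv',
\]
and set $V_i=(L_i+vq_i)/\delta_i$. We only have to show that $V_i'=q_i$. We have $(\delta_1-\delta_2)q_1=Q+p_vvv'$, so the bracket in (\ref{E}) is $(\delta_1-\delta_2)\delta_1V_1$, and (\ref{E}) says that $V_1'=q_1$. Since $\delta_2V_2=H-\delta_1V_1$, it follows that $V_2'=q_2$.
\end{proof}

Expanding the derivative and dividing by $p_v$, we write (\ref{E}) as $(v^2v')'=F(k,v,v')$, where the smooth function $F(k,v,w)$ is given by:
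\begin{align*}
p_vF={}&(\delta_1-w)Q-(\delta_1-\delta_2)(\partial_kL_1+w\,\partial_vL_1)\\
&+v\bigl[\delta_1p_vw-Q_k-wQ_v-vw(p_{vk}+wp_{vv})\bigr].
\end{align*}
Only the values at $v=0$ will matter. To compute them, set:
\[
a_1=\lambda u_c,\quad a_2=(1-\lambda)U_c,\quad b_1=\lambda u_k,\quad b_2=(1-\lambda)U_k,
\]
all taken at $(f(k),k)$. In this notation, the two thresholds of \cite{ELZ} are:
\[
\overline g_\lambda(k)=\frac{\delta_1a_1+\delta_2a_2-b_1-b_2}{a_1+a_2},\qquad
\underline g_\lambda(k)=\frac{\delta_1\delta_2(a_1+a_2)-\delta_2b_1-\delta_1b_2}{\delta_2a_1+\delta_1a_2}.
\]
Both denominators are positive by (\ref{hyp}). At $v=0$ we have:
\[
\partial_vL_1=-a_1,\qquad \partial_kL_1=a_1f'+b_1,\qquad Q=(a_1+a_2)(f'-\delta_2)+b_1+b_2,
\]
and substituting these values gives:
\begin{equation}
p_v(k,0)\,F(k,0,w)=(\delta_2a_1+\delta_1a_2)(f'-\underline g_\lambda)-(a_1+a_2)(f'-\overline g_\lambda)\,w. \label{affine}
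\end{equation}

\subsection{Solving the boundary-value problem}

\begin{lemma}\label{ode}
Let $F(x,v,w)$ be $C^1$ near $z_0=(0,0,m)$, with $F(z_0)=0$ and $F_w(z_0)\ne0$. Then there is a function $v(x)$, defined near $0$, such that $v$ and $v^2v'$ are $C^1$ and:
\[
(v^2v')'=F(x,v,v'),\qquad v(0)=0,\qquad v'(0)=m.
\]
\end{lemma}

\begin{proof}
Changing $x$ to $-x$ replaces $F(x,v,w)$ by $F(-x,v,-w)$ and $m$ by $-m$, so we may assume $F_w(z_0)<0$. Set $G=F-2vw^2$. For $\varepsilon>0$, the equation $(v^2v')'+\varepsilon v''=F$ is the regular differential equation:
\begin{equation}
(v^2+\varepsilon)\,v''=G(x,v,v'). \label{reg}
\end{equation}

\textbf{Step 1: Choosing the initial data.}
Take a closed ball $B$, with center $z_0$ and radius $\rho$, on which $2vw-G_w>0$. By compactness, there is a constant $M$ such that:
\begin{equation}
|w|\le M\quad\text{and}\quad |G_x+wG_v|<M\,(2vw-G_w)\qquad\text{on }B. \label{M}
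\end{equation}
The implicit function theorem gives a $C^1$ function $\phi$ near $(0,0)$ with $\phi(0,0)=m$ and $G(x,v,\phi(x,v))=0$. Fix $\eta>0$ so small that, for all $|s|\le M\eta$, the point $z(s)=(-\eta,s,\phi(-\eta,s))$ satisfies:
\begin{equation}
|z(s)-z_0|+2\eta(1+2M)<\rho. \label{eta}
\end{equation}
None of these choices depends on $\varepsilon$. For $|s|\le M\eta$, we solve (\ref{reg}) to the right of $-\eta$, starting from:
\[
v(-\eta)=s,\qquad v'(-\eta)=\phi(-\eta,s).
\]
By the choice of $\phi$, we have $v''(-\eta)=0$.

\textbf{Step 2: Bounding $v''$.}
Differentiating (\ref{reg}) gives:
\[
(v^2+\varepsilon)\,v'''=G_x+v'G_v-(2vv'-G_w)\,v''.
\]
As long as the curve $(x,v,v')$ stays in $B$, (\ref{M}) shows that $v'''<0$ wherever $v''=M$, and $v'''>0$ wherever $v''=-M$. Since $v''$ starts from $0$, there can be no first point where $|v''|=M$, and so $|v''|<M$. The curve then moves with speed at most $1+2M$, and by (\ref{eta}) it cannot reach the boundary of $B$ for $x\le\eta$. The solution therefore exists on $[-\eta,\eta]$, with $|v'|\le M$ and $|v''|\le M$.

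\textbf{Step 3: Passing to the limit.}
The value $v(0)$ depends continuously on $s$, and $|v(0)-s|\le M\eta$. It is thus $\le0$ for $s=-M\eta$ and $\ge0$ for $s=M\eta$, so some $s$ gives a solution $v_\varepsilon$ with $v_\varepsilon(0)=0$. By Ascoli's theorem, along some sequence $\varepsilon\to0$, the $v_\varepsilon$ converge in $C^1([-\eta,\eta])$ to a function $v$ with $v(0)=0$. Moreover:
\[
(v_\varepsilon^2v_\varepsilon')'=F(x,v_\varepsilon,v_\varepsilon')-\varepsilon v_\varepsilon''\longrightarrow F(x,v,v')\quad\text{uniformly}.
\]
Hence $v^2v'$ is $C^1$, with derivative $F(x,v,v')$. The left-hand side vanishes at $x=0$, so $F(0,0,v'(0))=0$. Since $F_w(0,0,w)<0$ for $|w-m|\le\rho$, we conclude that $v'(0)=m$.
\end{proof}

\begin{theorem}\label{bvp}
Assume (\ref{hyp}), $f(k_\infty)>0$ and $f'(k_\infty)\ne\overline g_\lambda(k_\infty)$. Then (\ref{HJB}) has a $C^1$ solution $(v,V_1,V_2)$ near $k_\infty$, such that $V_1+V_2$ is $C^2$, $v(k_\infty)=0$ and:
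\begin{equation}
v'(k_\infty)=m:=\frac{\delta_2a_1+\delta_1a_2}{a_1+a_2}\cdot\frac{f'-\underline g_\lambda}{f'-\overline g_\lambda}\,\bigg|_{k=k_\infty}. \label{m}
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{affine}), $m$ is a simple root of $F(k_\infty,0,\cdot)$. Apply Lemma \ref{ode} with $x=k-k_\infty$, and then Proposition \ref{reduc}. The derivative of $V_1+V_2$ is $p(k,v(k))$, which is $C^1$.
\end{proof}

This contains Theorem 10 of \cite{ELZ}, whose unknowns are $V=(V_1+V_2)/\lambda$ and $W=(V_1-V_2)/\lambda$. The equations there are the sum and the difference of the first two equations of (\ref{HJB}), divided by $\lambda$. The boundary conditions there amount to $\delta_iV_i(k_\infty)=L_i(k_\infty,0)$, which holds because $v(k_\infty)=0$.

\subsection{The existence of equilibrium strategies}

\begin{theorem}[Ekeland, Long and Zhou]\label{main}
Assume (\ref{hyp}) and $f(k_\infty)>0$. If $f'(k_\infty)$ lies strictly between $\underline g_\lambda(k_\infty)$ and $\overline g_\lambda(k_\infty)$, in either order, then the criterion (\ref{crit}) has an equilibrium strategy which is defined on a neighbourhood of $k_\infty$ and converges to $k_\infty$.
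\end{theorem}

\begin{proof}
The hypothesis means that the second fraction in (\ref{m}) is defined and negative. So Theorem \ref{bvp} gives a solution of (\ref{HJB}) with $v'(k_\infty)<0$, and Proposition \ref{verif} applies.
\end{proof}

This is Theorem 11 of \cite{ELZ}. The word ``between'' is strict there too, since the proof ends with the same strict inequality.

\medskip
\textbf{Example: $u=U$, independent of $k$.}
Here $\underline g_\lambda$ and $\overline g_\lambda$ are the weighted harmonic and arithmetic means of the two rates, and the condition becomes that of Ekeland and Lazrak:
\[
\Bigl(\frac{\lambda}{\delta_1}+\frac{1-\lambda}{\delta_2}\Bigr)^{-1}<f'(k_\infty)<\lambda\delta_1+(1-\lambda)\delta_2.
\]

\textbf{Remark: higher regularity.}
The theorem only asks for a $C^1$ strategy, but no smoothness is lost by giving up the center manifold. In Lemma \ref{ode}, suppose that $F$ is $C^\infty$ and $m\ne0$, and take $\rho<|m|/2$, so that $|v_\varepsilon(x)|\ge|mx|/2$. Assume that the derivatives of $v_\varepsilon$ up to order $n\ge2$ are bounded uniformly in $\varepsilon$. Differentiating (\ref{reg}) $n$ times gives:
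\[
(v_\varepsilon^2+\varepsilon)\,v_\varepsilon^{(n+2)}=O(1)-(2nv_\varepsilon v_\varepsilon'-G_w)\,v_\varepsilon^{(n+1)}.
\]
Since $|v_\varepsilon v_\varepsilon'|\le M^2|x|$, the coefficient $2nv_\varepsilon v_\varepsilon'-G_w$ has a positive lower bound on some interval $|x|\le\eta_n$, uniformly in $\varepsilon$. For $|x|\ge\eta_n$, the function $v_\varepsilon^2$ is bounded away from $0$, so $n-1$ differentiations of (\ref{reg}) bound $v_\varepsilon^{(n+1)}$ there. The argument of Step 2 then bounds it across $[-\eta_n,\eta_n]$. By induction and Ascoli's theorem, $v$ is $C^\infty$. The strategy in Theorem \ref{main} can thus be taken $C^\infty$.

\section{The Chichilnisky criterion}

For $\delta>0$ and $0<\alpha<1$, the criterion of Chichilnisky \cite{Ch} is:
\begin{equation}
(1-\alpha)\,\delta\int_0^\infty e^{-\delta t}u(c(t),k(t))\,dt+\alpha\lim_{t\to\infty}U(c(t),k(t)). \label{C}
\end{equation}
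In \cite{ELZ} it is treated as a limiting case of (\ref{crit}). One takes $\delta_1=\delta$ and $\frac{1-\lambda}{\lambda}=\frac{\alpha\delta_2}{(1-\alpha)\delta}$, and then puts $\delta_2=0$ in the equations for $V$ and $W$. Writing $u_\infty,U_\infty$ for the utilities at $(f(k_\infty),k_\infty)$, and $\beta=\frac{\alpha U_\infty}{(1-\alpha)\delta}$, one gets:
\begin{equation}
\begin{gathered}
(f-\sigma)V_0'+u(\sigma,k)=(f-\sigma)W_0'+u(\sigma,k)=\frac\delta2\,(V_0+W_0),\\
V_0'=u_c(\sigma,k),\qquad V_0(k_\infty)=\frac{u_\infty}\delta+\beta,\qquad W_0(k_\infty)=\frac{u_\infty}\delta-\beta.
\end{gathered}\label{lim}
\end{equation}
An equilibrium strategy for (\ref{C}), in the sense of \cite{ELZ}, is a strategy converging to $k_\infty$, possibly defined on one side of it only, for which (\ref{lim}) has a $C^1$ solution $(V_0,W_0)$. With all derivatives taken at $(f(k),k)$, the thresholds become:
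\[
\overline g_0(k)=\delta-\frac{u_k}{u_c},\qquad
\underline g_0(k)=\frac{(1-\alpha)(\delta u_c-u_k)-\alpha U_k}{(1-\alpha)u_c+\alpha U_c}.
\]

In \cite{ELZ}, the solutions of (\ref{lim}) are found by analysing a cusp, and are afterwards identified with arcs of trajectories of the Euler equation (Propositions 13 and 14 there). Starting from that last observation makes the cusp unnecessary.

\begin{theorem}[Ekeland, Long and Zhou]
Assume (\ref{hyp}) and $f(k_\infty)>0$, and let $f'(k_\infty)$ lie strictly between $\underline g_0(k_\infty)$ and $\overline g_0(k_\infty)$. For some $\kappa>0$, there is an equilibrium strategy $\sigma$, in the sense just described, on the interval:
\[
I=\begin{cases}
[k_\infty,k_\infty+\kappa[ &\text{if }\underline g_0(k_\infty)<\overline g_0(k_\infty),\\
]k_\infty-\kappa,k_\infty] &\text{if }\underline g_0(k_\infty)>\overline g_0(k_\infty).
\end{cases}
\]
It is continuous on $I$ and $C^1$ in the interior, it satisfies $\sigma(k_\infty)=f(k_\infty)$, and it brings every $k_0\in I$ to $k_\infty$ in finite time.
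\end{theorem}

\begin{proof}
Now let $L(k,v)=u(f(k)-v,k)$, $p=-L_v$ and $H=L+vp$. Since $p_v>0$, the Euler equation:
\[
\frac{dk}{dt}=v,\qquad \frac d{dt}\,p(k,v)=\delta p-L_k,\qquad (k,v)(0)=(k_\infty,0)
\]
is a regular initial-value problem. At $t=0$ it gives $p_v\,dv/dt=u_c\,(\overline g_0-f')\ne0$. On a short interval $-T\le t<0$, the velocity $v(t)$ therefore has the sign of $f'(k_\infty)-\overline g_0(k_\infty)$. So $t\mapsto k(t)$ is a homeomorphism from $]-T,0]$ onto an interval $I$ of the stated form, and a diffeomorphism between the interiors. Define:
\[
\sigma(k(t))=f(k(t))-v(t),\qquad \delta V(k(t))=H(k(t),v(t)).
\]
Then $\sigma$ has the stated regularity, and its trajectories in $I$ run along this arc to $k_\infty$ and stop there. Along the arc:
\[
\frac{dH}{dt}=v\Bigl(L_k+\frac{dp}{dt}\Bigr)=\delta pv.
\]
Hence $V'=p=u_c(\sigma,k)$ in the interior of $I$, and by continuity also at $k_\infty$. Since $\delta V=H=u(\sigma,k)+(f-\sigma)V'$, the functions $V_0=V+\beta$ and $W_0=V-\beta$ solve (\ref{lim}).
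\end{proof}

The strategy can also be tested directly against (\ref{C}). By concavity, $u(c,k)+(f(k)-c)V'(k)\le\delta V(k)$ for $k\in I$ and $c>0$, with equality at $c=\sigma(k)$. Multiplying by $e^{-\delta t}$ and integrating, we get $\int_0^\infty e^{-\delta t}u\,dt\le V(k_0)$ for any path which stays in $I$ and follows $\sigma$ after some finite time, with equality if it follows $\sigma$ throughout. All these paths end at $k_\infty$, so they give the same value to the last term of (\ref{C}). Thus no temporary deviation within $I$ is profitable. As in \cite{ELZ}, nothing is asserted about deviations which leave $I$, since $\sigma$ is not defined there. For a game-theoretic study of the Chichilnisky criterion, see Asheim and Ekeland \cite{AE}.

\begin{thebibliography}{99}

\bibitem{AE} G. B. Asheim and I. Ekeland, Resource conservation across generations in a Ramsey-Chichilnisky model, \emph{Economic Theory} 61 (2016), 611--639.

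\bibitem{Ch} G. Chichilnisky, An axiomatic approach to sustainable development, \emph{Social Choice and Welfare} 13 (1996), 231--257.

\bibitem{EL1} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264 (2006).

\bibitem{EL2} I. Ekeland and A. Lazrak, Equilibrium policies when preferences are time inconsistent, arXiv:0808.3790 (2008). See also: The golden rule when preferences are time inconsistent, \emph{Mathematics and Financial Economics} 4 (2010), 29--55.

\bibitem{ELZ} I. Ekeland, Y. Long and Q. Zhou, A new class of problems in the calculus of variations, \emph{Regular and Chaotic Dynamics} 18 (2013), 553--584; arXiv:1511.00065.

\bibitem{Ka} L. Karp, Non-constant discounting in continuous time, \emph{Journal of Economic Theory} 132 (2007), 557--568.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Well-posedness of degenerate equilibrium Hamilton-Jacobi-Bellman equations, arXiv:2612.35173 (2026).

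\bibitem{MS} J. Marsden and J. Scheurle, The construction and smoothness of invariant manifolds by the deformation method, \emph{SIAM Journal on Mathematical Analysis} 18 (1987), 1261--1274.

\bibitem{PP} E. S. Phelps and R. A. Pollak, On second-best national saving and game-equilibrium growth, \emph{Review of Economic Studies} 35 (1968), 185--199.

\bibitem{Sa} R. J. Sacker, A new approach to the perturbation theory of invariant surfaces, \emph{Communications on Pure and Applied Mathematics} 18 (1965), 717--732.

\bibitem{St} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Review of Economic Studies} 23 (1955--56), 165--180.

\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou, Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization, arXiv:2603.10321 (2026).

\end{thebibliography}

\end{document}
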